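# Order-optimal formation control under compromised measurements: Attack depth, communication range, and matching bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the smallest asymptotic average estimation and formation error that $N$ double-integrator vehicles can guarantee when at most $b<N/2$ absolute sensors are attacked. Relative sensors and communication links are trusted, the process and measurement noise have known bounds $\epsilon$ and $\mu$, and messages travel $L$ hops per time step $T$. For a platoon, He, Hashemi and Johansson bounded this error under conditions that include $b\le L$. With noise, their bound grows at least like $N^{5/2}$. We prove that the optimal error has order

$$\mu\Big(1+\frac{b^2}{N}\Big)+\epsilon\Big(T+\frac1T+\frac{Tb^3}{NL^2}\Big).$$

More precisely: 1) An explicit architecture attains this order for all $L\ge1$ and $T>0$ without knowing $b$, even if the attacked set changes at every step; 2) No deterministic architecture does better, even against a fixed attacked set; 3) For a fixed attacked set, matching bounds hold on every connected sensing graph, and the ratio to the attack-free optimum tends to one when attacks are sufficiently few.

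## 1 Introduction

### Motivations and related work

A vehicle with a spoofed satellite receiver can still locate itself by combining the receivers of other vehicles with radar measurements. The borrowed information is noisier and older than its own would have been. This paper asks how much formation accuracy must be lost as a result.

Centralized state reconstruction under sparse sensor attacks is characterized in [3, 4], and estimators for noisy systems are analyzed in [5, 6]. Distributed observers use trimming [7], medians [8], saturation [9] or compressed measurements [10]. For vehicles, the cloud-based fusion rule of [11] has error at most three times the noise bound, provided most of the direct observers of every vehicle are honest. Recent platoon controllers give ultimate boundedness under attacks on communication channels [12]. Without attacks, limits caused by topology and latency are studied in [13, 14].

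The closest work is that of He, Hashemi and Johansson [1], which extends [2]. They combine an observer, a detector and a controller on a string of vehicles. Their main result [1, Theorem 4] bounds the asymptotic sum of the average estimation and formation errors. It requires a fixed attacked set, a known bound $b\le L$, a known bound on the initial error, and a condition linking the time step to the noise. To our knowledge, neither [1] nor later work determines how small this error can be.

Several of our tools have earlier sources. Local medians are used for regression with outliers in [15], and comparing estimates across scales is Lepski's idea [16]. Zhao and Wan [17] show that concentrated corruption governs the minimax error in Lipschitz regression, a static analogue of our term $\mu b^2/N$. Interval fusion is due to Marzullo [18], and pairwise inconsistencies are used for attack detection in [19]. Kyng et al. [20] remove outliers on graphs through a vertex cover of the violated constraints. Our detector uses the standard matching approximation of such a cover. One of our lower bounds averages over signs in the manner of Assouad [21].

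### Contributions

All results concern the vehicle model of [1], with known noise bounds and $b<N/2$.

i) On a string, we give an observer and a controller that attain the order displayed in the abstract (Theorems 1 and 3). They work for every communication range and time step, tolerate a moving attacked set, and need neither $b$ nor a bound on the initial error. For fixed $b$ the guarantee is bounded in $N$, whereas that of [1] is at least $N^{5/2}(\mu+T\epsilon/6)$ (Proposition 1).

ii) On any connected graph with a fixed attacked set, we identify a quantity $\Phi$ such that the optimal error over deterministic architectures lies between $\Phi/67$ and $84\Phi$ (Theorems 2–4). The upper bound takes polynomial computation per step. Topologies other than the string were left as future work in [1].

iii) For a fixed attacked set, we bound the excess over the exact attack-free optimum (Theorem 5). On a string with fixed $T,\mu,\epsilon>0$, the ratio of the two optima tends to one if $b^2/N+b^3/(NL^2)\to0$. It is bounded if and only if this expression is bounded (Corollary 2).

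### Outline

Sections 2 and 3 describe the problem and the information available to each vehicle. Sections 4–6 treat the observer, the detector and the controller. Section 7 gives the performance limits and the comparison with [1], and Section 8 concludes. The longer proofs are in the Appendix.

**Notations:** $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. Superscripts $s$ and $v$ select the position and velocity entries of a vector. We write $f\asymp g$ if $f/g$ lies between two positive absolute constants.

## 2 Problem Formulation

### 2.1 Motivating example

Suppose that the first $b$ receivers of a platoon are spoofed. The leader is then $b$ hops from a correct receiver, and radar noise can add up to $b\mu$ on the way. The correct reading also needs about $b/L$ steps to arrive. Meanwhile a disturbance common to all vehicles, which no radar sees, can displace the platoon by about $T\epsilon(b/L)^2$. Only a fraction $b/N$ of the vehicles is in this situation. Our results show that this informal count gives the correct order.

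### 2.2 System model

The vehicles are the nodes $\mathcal V=\{1,\dots,N\}$, $N\ge3$, of a known connected undirected sensing graph with hop distance $\ell(i,j)$. The *string*, considered in [1], has the edges $\{i-1,i\}$. The state $x_i=(s_i,v_i)^{\mathsf T}$ of vehicle $i$ obeys

$$x_i(t+1)=Ax_i(t)+(0,Tu_i(t))^{\mathsf T}+d_i(t),\qquad A=\begin{pmatrix}1&T\\0&1\end{pmatrix},\tag{1}$$

with $T>0$. Each vehicle has an absolute measurement, and each edge $\{i,j\}$ carries a relative measurement held by one of its endpoints:

$$y_{i,i}(t)=x_i(t)+a_i(t)+n_{i,i}(t),\tag{2}$$

$$y_{i,j}(t)=x_j(t)-x_i(t)+n_{i,j}(t).\tag{3}$$

### 2.3 Attack model

**Assumption 1.** At each time there is an unknown set $\mathcal S^a(t)$ of at most $b$ vehicles such that $a_i(t)=0$ for $i\notin\mathcal S^a(t)$. The other attack signals are arbitrary.

The attack is *static* if $\mathcal S^a(t)\equiv\mathcal S^a$, as in [1]. We call the general case *moving*.

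### 2.4 Problem

**Assumption 2.** The noise satisfies $\|d_i(t)\|\le\epsilon$, $\|n_{i,i}(t)\|\le\mu$ and $\|n_{i,j}(t)\|\le\mu$, where $\epsilon,\mu\ge0$ are known.

The desired states are given and satisfy $x_i^*(t+1)=Ax_i^*(t)$. If only the leader knows the reference, as in [1], they can be passed along in at most $N$ steps, which does not affect asymptotic bounds. With estimates $\hat x_i=(\hat s_i,\hat v_i)^{\mathsf T}$, the performance function of [1] is

$$\varphi(t)=\frac1N\sum_{i=1}^N\varphi_i(t),\qquad \varphi_i(t)=\|\hat x_i(t)-x_i(t)\|+\|x_i(t)-x_i^*(t)\|.\tag{4}$$

A *run* is a choice of initial states, noise and attack satisfying Assumptions 1–2. Architectures are defined in Section 3.1.

**Problem:** Determine, and attain up to an absolute constant,

$$\varphi^*(b)=\inf_{\text{architectures}}\ \sup_{\text{runs with a static attack}}\ \limsup_{t\to\infty}\varphi(t).\tag{5}$$

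The answer depends on how deep a set of vehicles can be. For $\mathcal Z\subsetneq\mathcal V$, the *depth* of $i$ in $\mathcal Z$ is $r_i(\mathcal Z)=\min_{j\notin\mathcal Z}\ell(i,j)$, which is zero outside $\mathcal Z$. For $m<N$ and $b<N/2$, define

$$W_p(m)=\max_{|\mathcal Z|\le m}\sum_{i}r_i(\mathcal Z)^p,\qquad p=1,2,\tag{6}$$

$$\Phi=\mu\Big(1+\frac{W_1(2b)}N\Big)+\epsilon\Big(T+\frac1T+\frac{T\,W_2(b)}{NL^2}\Big).\tag{7}$$

If some vehicle has depth $r$, then the depths $1,\dots,r-1$ also occur. Hence $W_p(m)\le\sum_{k=1}^mk^p$ on every graph. The first $m$ vehicles of the string attain this bound, so on the string

$$W_1(2b)=b(2b+1),\qquad W_2(b)=b(b+1)(2b+1)/6.\tag{8}$$

## 3 Observer-Based Distributed Control Architecture

### 3.1 Communication structure

Fix an integer range $L\ge1$. The *packet* of a vehicle at time $t$ consists of the measurements (2)–(3) that it takes at that time. In an *architecture*, each vehicle does the following at time $t$.

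1. It sends one message to all vehicles within distance $L$. The message is a function of its packets up to $t$ and of the messages it received before $t$.
2. It computes $\hat x_i(t)$ and $u_i(t)$ from its packets and received messages up to $t$.

These functions are deterministic and otherwise unrestricted. The design of [1] belongs to this class.

By relaying, a packet reaches every vehicle within distance $r$ after a delay of at most

$$\delta(r)=\max\{\lceil r/L\rceil-1,\,0\}\le r/L.\tag{9}$$

On the string it suffices that vehicle $i$ sends, at time $t$, the packets of vehicles $i+mL$ from time $t-|m|$, for $|m|\le\delta(r)$.

### 3.2 Measurement reconstruction and prediction

Fix a shortest path for every ordered pair of vehicles. As in [1], add the relative positions measured along the path from $j$ to $i$, with the appropriate signs, to $y_{j,j}^s(t)$. Call the result $y_{i|j}(t)$. Vehicle $i$ knows it by time $t+\delta(\ell(i,j))$. Let $I_{i|j}(t)$ be the closed interval with center $y_{i|j}(t)$ and radius $(1+\ell(i,j))\mu$. Assumption 2 gives

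$$j\notin\mathcal S^a(t)\ \Longrightarrow\ s_i(t)\in I_{i|j}(t).\tag{10}$$

To compensate a delay $D\ge0$ in a scalar signal $z$, vehicle $i$ uses, for $t\ge2D$,

$$\mathcal P_{i,D}[z](t)=2z(t-D)-z(t-2D)+T^2\sum_{\tau=t-D}^{t-1}\ \sum_{l=\tau-D}^{\tau-1}u_i(l).\tag{11}$$

**Lemma 1.** Under Assumption 2, if $|z-s_i|\le c$ at times $t-D$ and $t-2D$, then

$$|\mathcal P_{i,D}[z](t)-s_i(t)|\le3c+\epsilon(2D+TD^2).$$

*Proof.* By (1),

$$s_i(t)-2s_i(t-D)+s_i(t-2D)=\sum_{\tau=t-D}^{t-1}\Big(d_i^s(\tau)-d_i^s(\tau-D)+T\sum_{l=\tau-D}^{\tau-1}\big(Tu_i(l)+d_i^v(l)\big)\Big).$$

Thus $|\mathcal P_{i,D}[s_i](t)-s_i(t)|\le\epsilon(2D+TD^2)$. Replacing $s_i$ by $z$ changes the prediction by at most $3c$. ∎

## 4 Observer Design

This section treats the string under moving attacks.

### 4.1 Observer algorithm

Choose an integer $B$ with $\max\{b,1\}\le B<N/2$. The choice $B=\lceil N/2\rceil-1$ requires no knowledge of $b$. Let $\bar m=\lceil\log_2(B+1)\rceil$, and for $m=0,\dots,\bar m$ put

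$$k_m=\min\{2^m-1,B\},\quad D_m=\delta(2k_m),\quad R_m=3(2k_m+1)\mu+\epsilon(2D_m+TD_m^2).\tag{12}$$

Let $\mathcal W_{i,m}\subseteq\mathcal V$ be a fixed set of $2k_m+1$ consecutive labels containing $i$. Let $z_{i,m}(t)$ be the median of $y_{i|j}(t)$ over $j\in\mathcal W_{i,m}$.

**Algorithm 1 (Multiscale saturated observer).** At each time $t\ge2\delta(2B)$, vehicle $i$ proceeds as follows.

1. Set $p_0=y_{i|i}(t)$.
2. For $m=1,\dots,\bar m$, let $J_{i,m}$ be the closed interval with center $\mathcal P_{i,D_m}[z_{i,m}](t)$ and radius $R_m$. Let $p_m$ be the point of $J_{i,m}$ nearest to $p_{m-1}$.
3. Output $\hat s_i(t)=p_{\bar m}$.

**Remark 1.** Small windows are accurate but can be captured by the attacker. Large windows are safe but coarse. Saturation onto an interval containing the true position never increases the error, so the large windows do no harm. Each message holds at most $2\delta(2B)+1$ packets. In the setting of [1], where $B=b\le L$ can be used, this is at most three.

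### 4.2 Observer property

Write $\Gamma=\mu b+\epsilon b/L+T\epsilon b^2/L^2$.

**Theorem 1.** Consider Algorithm 1 on the string under Assumptions 1–2, with $b\le B<N/2$. For arbitrary inputs, every moving attack and every $t\ge2\delta(2B)$,

$$\frac1N\sum_i|\hat s_i(t)-s_i(t)|\le\mu+384\,\frac{b\,\Gamma}N,\qquad \max_i|\hat s_i(t)-s_i(t)|\le\mu+32\,\Gamma.$$

*Proof.* See Appendix A.

## 5 Detector Design

We now allow any connected graph and assume a static attack. A detector provides a reliable but delayed position. Each vehicle uses it to learn which of its more recent sources to follow.

### 5.1 Detector algorithm

Let $\bar D=\delta(\max_{i,j}\ell(i,j))$. At time $t$, every vehicle knows all packets from time $t-\bar D$. Sensors $j$ and $k$ *conflict* at time $\tau$ if $I_{l|j}(\tau)\cap I_{l|k}(\tau)=\emptyset$ for some $l\in\mathcal V$. For $t\ge2\bar D$, vehicle $i$ can also compute at time $t$ the predictions

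$$p_{i|j}(t)=\mathcal P_{i,\delta(\ell(i,j))}[y_{i|j}](t),\qquad j\in\mathcal V.$$

**Algorithm 2 (Detector and source selection).** Vehicle $i$ starts with the suspect set $\hat{\mathcal S}=\emptyset$ and the scores $\beta_{i,j}=0$. At each time $t\ge\bar D$, with $\tau=t-\bar D$, it proceeds as follows.

1. While two sensors outside $\hat{\mathcal S}$ conflict at time $\tau$, add the lexicographically first such pair to $\hat{\mathcal S}$.
2. Let $\check s_i(\tau)$ be the midpoint of $\bigcap_{j\notin\hat{\mathcal S}}I_{i|j}(\tau)$.
3. If $\tau\ge2\bar D$, replace each $\beta_{i,j}$ by $\max\{\beta_{i,j},|p_{i|j}(\tau)-\check s_i(\tau)|\}$. Then output $\hat s_i(t)=p_{i|j}(t)$ for a sensor $j\in\mathcal V$ of least score.

All vehicles compute the same set $\hat{\mathcal S}$. The algorithm does not use $b$, and its number of arithmetic operations per step is polynomial in $N$.

### 5.2 Detector properties

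**Theorem 2.** Consider Algorithm 2 on a connected graph under Assumptions 1–2, with arbitrary inputs, a static attack and $b<N/2$. The algorithm is well defined. The union $\mathcal Z$ of $\mathcal S^a$ and the final suspect set has at most $2b$ elements. For all sufficiently large $t$ and all $i$,

$$|\hat s_i(t)-s_i(t)|\le7\mu\big(1+r_i(\mathcal Z)\big)+\epsilon\Big(\frac{2r_i(\mathcal S^a)}L+\frac{T\,r_i(\mathcal S^a)^2}{L^2}\Big).\tag{13}$$

*Proof.* See Appendix B.

**Remark 2.** Step 3 may select a suspect. This is why the delay term in (13) involves only the true attacked set. Unlike Theorem 1, Theorem 2 gives no transient bound: the time after which (13) holds depends on the run.

## 6 Controller Design

### 6.1 Controller algorithm

Let $\lambda=1/(1+T)$, $\theta=1-\lambda=T\lambda$ and $\gamma=1/(\lambda\theta)=T+2+1/T$.

**Algorithm 3 (Velocity filter and controller).** Vehicle $i$ applies zero input until position estimates are available. It then chooses any initial $\hat v_i$ and uses

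$$Tu_i(t)=-\lambda\big(\hat s_i(t)-s_i^*(t)\big)-(1+\theta)\big(\hat v_i(t)-v_i^*(t)\big),$$

$$\hat v_i(t+1)=\hat v_i(t)+Tu_i(t)+\lambda\big(\hat s_i(t+1)-\hat s_i(t)-T\hat v_i(t)\big).$$

The vehicles cooperate only through the position estimates, so the feedback does not pass tracking errors along the graph.

### 6.2 Closed-loop property

**Lemma 2.** Let Assumption 2 hold, and let every vehicle in a nonempty set $\mathcal U$ use Algorithm 3 from some time on. Then

$$\limsup_{t\to\infty}\frac1{|\mathcal U|}\sum_{i\in\mathcal U}\varphi_i(t)\le12\limsup_{t\to\infty}\frac1{|\mathcal U|}\sum_{i\in\mathcal U}|\hat s_i(t)-s_i(t)|+10\gamma\epsilon.$$

*Proof.* See Appendix C.

**Theorem 3.** Let Assumptions 1–2 hold with $b<N/2$, and let $L\ge1$, $T>0$ and the initial states be arbitrary.

i) On any connected graph and under any static attack, Algorithms 2 and 3 give

$$\limsup_{t\to\infty}\varphi(t)\le84\,\Phi.$$

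ii) On the string and under any moving attack, Algorithms 1 and 3 with $b\le B<N/2$ give

$$\limsup_{t\to\infty}\varphi(t)\le12\Big(\mu+384\frac{b\,\Gamma}N\Big)+10\gamma\epsilon\le C\,\Phi,$$

where $C$ is an absolute constant.

In both cases, $\varphi(t)\to0$ if $\mu=\epsilon=0$.

*Proof.* We use $\gamma\le2(T+1/T)$ and

$$2r/L\le1/T+Tr^2/L^2.\tag{14}$$

For i), apply (14) in (13) to the at most $b<N/2$ vehicles of $\mathcal S^a$. The average position error is then eventually at most

$$7\mu\Big(1+\frac{W_1(2b)}N\Big)+\frac{\epsilon}{2T}+\frac{2T\epsilon W_2(b)}{NL^2}.$$

Lemma 2 with $\mathcal U=\mathcal V$ gives the claim.

For ii), the first inequality follows from Theorem 1 and Lemma 2. The second holds because (14) and (8) give

$$\frac{b\,\Gamma}N\le\frac{\mu b^2}N+\frac\epsilon{4T}+\frac{3T\epsilon b^3}{2NL^2}\le\frac92\Phi.\qquad∎$$

## 7 Performance Limits

### 7.1 Matching lower bound

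**Theorem 4.** Let the graph be connected and $b<N/2$. For every architecture there is a run with a static attack in which

$$\limsup_{t\to\infty}\varphi(t)\ge\max\Big\{2\mu\Big(1+\frac{W_1(2b)}N\Big),\ \frac\epsilon T,\ T\epsilon,\ \frac{T\epsilon W_2(b)}{64NL^2}\Big\}\ge\frac\Phi{67}.$$

If $\epsilon>0$, this run can start from any prescribed initial states. If $b\ge N/2$, then $\varphi^*(b)=\infty$.

*Proof.* See Appendix D.

The last statement is the familiar majority condition [3, 4]. Theorems 3 and 4, together with (8), solve the problem of Section 2.4.

**Corollary 1.** On every connected graph and for every $b<N/2$,

$$\Phi/67\le\varphi^*(b)\le84\,\Phi.$$

In particular, on the string,

$$\varphi^*(b)\asymp\mu\Big(1+\frac{b^2}N\Big)+\epsilon\Big(T+\frac1T+\frac{Tb^3}{NL^2}\Big),$$

and this order is unchanged if moving attacks are admitted in (5).

**Remark 3.** Since $W_2(b)\le bW_1(2b)$, for $\mu>0$ any range $L\ge\sqrt{T\epsilon b/\mu}$ performs within an absolute constant of all-to-all communication. For fixed $T,\mu,\epsilon$, a range of order $\sqrt b$ therefore suffices for order-optimal accuracy.

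### 7.2 Comparison with the attack-free optimum

When attacks are few, the constant-factor gap in Corollary 1 can be removed.

**Theorem 5.** On every connected graph and for every $b<N/2$,

$$\varphi^*(0)\le\varphi^*(b)\le\varphi^*(0)+\frac1N\Big(168\,\mu W_1(2b)+44\,\gamma\epsilon b+\frac{24\,T\epsilon W_2(b)}{L^2}\Big).$$

*Proof.* See Appendix E.

The proof converts any attack-free architecture into a resilient one. It does not compute $\varphi^*(0)$.

**Corollary 2.** Fix $T,\mu,\epsilon>0$, and consider a sequence of strings with parameters $N$, $L$ and $b<N/2$. Put $\chi=b^2/N+b^3/(NL^2)$. If $\chi\to0$, then $\varphi^*(b)/\varphi^*(0)\to1$. The ratio is bounded if and only if $\chi$ is bounded.

*Proof.* By Corollary 1, $\varphi^*(0)$ lies between two positive constants. The first claim follows from Theorem 5 and (8), and the second from Corollary 1. ∎

The critical number of attacked sensors in a platoon thus has order $\min\{N^{1/2},(NL^2)^{1/3}\}$.

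### 7.3 Comparison with the earlier guarantee

For both of its observer thresholds, [1, Theorem 4] bounds $\limsup\varphi$ by an expression $\alpha+\eta\xi$. Here $\alpha\ge\mu$ is the estimation bound, and

$$\eta=2\sqrt NT\alpha\big(g_s(\|A\|+1)+2g_v\big)+\sqrt N\epsilon,\qquad \xi=\sqrt{2\kappa\,\lambda_{\max}(M)/\lambda_{\min}(M)},$$

$$\kappa=\|M\|+2\|MP\|^2,\qquad P^{\mathsf T}MP-M=-I,\qquad P=I_N\otimes A-\mathcal L_g\otimes\begin{pmatrix}0&0\\Tg_s&Tg_v\end{pmatrix}.$$

The matrix $\mathcal L_g$ is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. The gains satisfy $g_v>Tg_s>0$ and $2Tg_v-T^2g_s<4/\lambda_{\max}(\mathcal L_g)$.

**Proposition 1.** For all such gains, $\eta\xi\ge N^{5/2}(\mu+T\epsilon/6)$.

*Proof.* See Appendix F.

In the regime $b\le L$, $b<N/2$ of [1], formulas (7)–(8) give $\Phi\le\mu(1+b)+\epsilon(3T/2+1/T)$. The bounds of Theorem 3 then have no growth in $N$.

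## 8 Conclusion and Future Work

We found the optimal order of the asymptotic estimation and formation error in terms of the graph, the number of attacked sensors, the communication range, the time step and the noise bounds. The result covers static attacks on every connected graph and moving attacks on the string.

The constants were not optimized, and the one for moving attacks is large. Moving attacks and transient bounds on general graphs remain open. As in [1], the model includes neither input limits nor collision constraints.

## Appendix

### A. Proof of Theorem 1

Fix $t$. Call the scale $m$ *bad* for vehicle $i$ if $\mathcal W_{i,m}$ contains more than $k_m$ attacked sensors at time $t-D_m$ or at time $t-2D_m$. A bad scale has $k_m<b\le B$. Hence $m<\bar m$ and $2^m=k_m+1\le b$.

Suppose that $m$ is not bad. At both times, the median lies between the smallest and the largest attack-free value in the window. By (10), its error is at most $(2k_m+1)\mu$. For $m\ge1$, Lemma 1 then gives $s_i(t)\in J_{i,m}$, so

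$$|p_m-s_i(t)|\le\min\{|p_{m-1}-s_i(t)|,\ 2R_m\}.$$

If no scale is bad for $i$, then $|p_0-s_i(t)|\le\mu$ and the final error is at most $\mu$. Otherwise, the final error is at most $2R_{m+1}$, where $m$ is the largest bad scale. Since $2k_{m+1}+1\le2^{m+2}$, (9) and (12) give

$$R_{m+1}\le12\mu\,2^m+8\epsilon\,2^m/L+16T\epsilon\,4^m/L^2.$$

With $2^m\le b$, this proves the bound on the maximum.

For a given $m$, each sensor belongs to $\mathcal W_{i,m}$ for at most $4k_m+1$ vehicles $i$. At most $b$ sensors are attacked at each of the two times. The scale $m$ is therefore bad for at most $2b(4k_m+1)/(k_m+1)\le8b$ vehicles. Using $\sum_{2^m\le b}2^m\le2b$ and $\sum_{2^m\le b}4^m\le4b^2/3$, we obtain

$$\sum_i|\hat s_i(t)-s_i(t)|\le N\mu+16b\sum_{2^m\le b}R_{m+1}\le N\mu+16b\cdot24\,\Gamma.\qquad∎$$

### B. Proof of Theorem 2

By (10), two attack-free sensors never conflict. The pairs added in step 1 are disjoint, and each contains an attacked sensor. Thus at most $b$ attack-free sensors are ever added, and $|\mathcal Z|\le2b<N$. After step 1, the intervals in step 2 form a nonempty family and intersect pairwise. They therefore have a common point, and the algorithm is well defined.

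Fix $i$, and write $r=r_i(\mathcal Z)$ and $\rho=r_i(\mathcal S^a)\le r$. Choose $k\notin\mathcal Z$ with $\ell(i,k)=r$. This sensor is attack-free and never suspected, so $I_{i|k}(\tau)$ contains both $s_i(\tau)$ and $\check s_i(\tau)$. Hence

$$|\check s_i(\tau)-s_i(\tau)|\le2\mu(1+r)\quad\text{for all }\tau\ge0.\tag{15}$$

Each score is nondecreasing and converges to

$$\beta_{i,j}^\infty=\sup_{\tau\ge2\bar D}|p_{i|j}(\tau)-\check s_i(\tau)|\in[0,\infty].$$

Choose $j^*\notin\mathcal S^a$ with $\ell(i,j^*)=\rho$. By (9), (10), (15) and Lemma 1,

$$\beta_{i,j^*}^\infty\le2\mu(1+r)+3\mu(1+\rho)+\epsilon\big(2\rho/L+T\rho^2/L^2\big).$$

A sensor $j$ that is selected infinitely often satisfies $\beta_{i,j}^\infty\le\beta_{i,j^*}^\infty$. After a finite time only such sensors are selected, and then $|\hat s_i(t)-\check s_i(t)|\le\beta_{i,j^*}^\infty$. Adding (15) gives (13). ∎

### C. Proof of Lemma 2

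Here and in Appendices D and E, we subtract the known solutions $x_i^*$ from the states, estimates and measurements. We may thus assume $x_i^*\equiv0$.

Omit the vehicle index, and let a superscript $+$ denote the next time. Put

$$e=\hat s-s,\qquad f=\hat v-v,\qquad g=f-\lambda e,\qquad h=v+\lambda s.$$

Since $1-T\lambda=\lambda$, equation (1) and Algorithm 3 give

$$g^+=\lambda g-\lambda\theta e+\lambda d^s-d^v,$$

$$h^+=-\lambda e-(1+\theta)f+\lambda d^s+d^v,$$

$$s^+=\lambda s+Th+d^s.$$

For a family of scalar signals, write $[z]=\limsup_t|\mathcal U|^{-1}\sum_{i\in\mathcal U}|z_i(t)|$. This quantity is subadditive, and $z^+=\lambda z+w$ implies $[z]\le[w]/\theta$. We may assume $[e]<\infty$. Set

$$H=(3+2\theta)[e]+\sqrt2(1+2\theta)\gamma\epsilon.$$

Using $|\lambda d^s\pm d^v|\le\sqrt2\epsilon$ and $1/\theta=\lambda\gamma$, we obtain in turn

$$[f]\le\lambda\big(2[e]+\sqrt2\gamma\epsilon\big),\qquad[h]\le\lambda H,\qquad[s]\le H+\lambda\gamma\epsilon,\qquad[v]\le2\lambda H+\lambda^2\gamma\epsilon.$$

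The left side of the lemma is at most $[e]+[f]+[s]+[v]$, and hence at most

$$(1+2\lambda)(4+2\theta)[e]+\big(\sqrt2\lambda+\sqrt2(1+2\lambda)(1+2\theta)+\lambda+\lambda^2\big)\gamma\epsilon.$$

The first coefficient equals $12-2\theta-4\theta^2\le12$. Since $(1+2\lambda)(1+2\theta)=3+4\lambda\theta\le4$, the second is at most $5\sqrt2+2<10$. ∎

### D. Proof of Theorem 4

Fix an architecture and vectors $c_i(0)$. In each run, define

$$c_i(t+1)=Ac_i(t)+(0,Tu_i(t))^{\mathsf T}.$$

We construct runs for the entries of the maximum. The final inequality of the theorem then follows from (7), since $\tfrac12+1+1+64<67$.

**Measurement noise.** Assume $\mu>0$. Let $\mathcal Z$ attain $W_1(2b)$, and split it into disjoint sets $\mathcal Z^+$ and $\mathcal Z^-$ of size at most $b$. Put $h_i=\mu(1+r_i(\mathcal Z))$, so that $|h_i-h_j|\le\mu$ on every edge. Let

$$w_i(t)=(\nu(t)h_i,0)^{\mathsf T},\qquad \nu(t)=\begin{cases}\min\{1,\ \epsilon t/\max_jh_j\},&\epsilon>0,\\1,&\epsilon=0.\end{cases}$$

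Consider two runs with states $x_i^\pm=c_i\pm w_i$. Since $Aw_i=w_i$, their disturbances are $\pm(w_i(t+1)-w_i(t))$, of norm at most $\epsilon$. In both runs, choose the measurements as follows.

- On each edge, $y_{i,j}=c_j-c_i$. This needs noise of norm at most $\mu$.
- For $i\notin\mathcal Z$, $y_{i,i}=c_i$. This also needs noise of norm at most $\mu$.
- For $i\in\mathcal Z^+$, $y_{i,i}=c_i+w_i$. This is exact in the run $+$ and an attack in the run $-$.
- For $i\in\mathcal Z^-$, $y_{i,i}=c_i-w_i$. This is exact in the run $-$ and an attack in the run $+$.

By induction on $t$, both runs have the same packets, inputs, vectors $c_i$ and estimates. Their states eventually differ by $2h_i$ in norm. Applying the triangle inequality to both terms of (4) gives, for large $t$,

$$\varphi^+(t)+\varphi^-(t)\ge\frac4N\sum_ih_i.$$

One of the runs therefore has $\limsup\varphi\ge2\mu(1+W_1(2b)/N)$. If $\epsilon>0$, both start at $c_i(0)$.

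If $b\ge N/2$, use the same construction, for any $\mu\ge0$, with $\mathcal Z=\mathcal V$ and all $h_i$ equal to an arbitrarily large number. This gives $\varphi^*(b)=\infty$.

**Position disturbance.** Take no attack and $d_i\equiv(\epsilon,0)^{\mathsf T}$. The averages over the vehicles satisfy $\bar s(t+1)=\bar s(t)+T\bar v(t)+\epsilon$ and $|\bar s|,|\bar v|\le\varphi$. If $\limsup\varphi<\epsilon/T$, then $\bar s(t)\to\infty$, a contradiction.

**Velocity disturbance and delay.** Let $\mathcal S^a$ attain $W_2(b)$, and write $r_i=r_i(\mathcal S^a)$. Take $x_i(0)=c_i(0)$, zero measurement noise, and the same disturbance $d(t)$ for all vehicles. Then $x_i=c_i+w$, where $w(0)=0$ and $w(t+1)=Aw(t)+d(t)$. For $i\in\mathcal S^a$, set $a_i=-w$. The packet of a vehicle $j\in\mathcal S^a$ now depends only on the current vectors $c_k$ with $\ell(j,k)\le1$.

*Claim.* Suppose that two disturbance sequences agree before time $\tau$. If $n\ge0$ is an integer and $r_i\ge n(L+1)$, then vehicle $i$ has the same packets and received messages up to time $\tau+n$ in both runs.

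For $n=0$, this holds because the runs coincide up to time $\tau$. Assume the claim for $n$, and let $r_i\ge(n+1)(L+1)$. Any $j$ with $\ell(i,j)\le L$ has $r_j\ge n(L+1)+1$, so it is attacked. Every $k$ with $\ell(j,k)\le1$ has $r_k\ge n(L+1)$. Such a vehicle applies the same inputs up to time $\tau+n$ and has the same $c_k(\tau+n+1)$ in both runs. Thus $j$ has the same packet at time $\tau+n+1$. Its earlier data also agree, so it sends the same message. This proves the claim.

Let $k_i$ be the largest integer $k\ge0$ with $(2^{k+1}-2)(L+1)\le r_i$. Maximality gives $r_i<2^{k_i+2}(L+1)\le8L\,2^{k_i}$. Therefore

$$4^{k_i}\ge\max\{1,\ r_i^2/(64L^2)\}.\tag{16}$$

Let $K=\max_ik_i$. Suppose that $d$ has been fixed before time $t_0$, and put $t_1=t_0+2^{K+1}$. For each $\sigma\in\{-1,1\}^{K+1}$, set $d(t_1-1)=0$ and

$$d(t_1-1-m)=(0,\epsilon\sigma_k)^{\mathsf T}\quad\text{for }2^k\le m<2^{k+1},\quad 0\le k\le K.$$

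Fix $i$ and reverse the single sign $\sigma_{k_i}$. The two disturbance sequences agree before $\tau=t_1-2^{k_i+1}$. By the claim with $n=2^{k_i+1}-2$, the inputs of vehicle $i$ agree up to time $t_1-2$. Hence $c_i^s(t_1)$ is unchanged. In contrast, $w^s(t_1)$ changes by

$$2T\epsilon\sum_{m=2^{k_i}}^{2^{k_i+1}-1}m\ \ge\ 2T\epsilon\,4^{k_i}.$$

The mean of $|s_i(t_1)|$ over all $\sigma$ is thus at least $T\epsilon4^{k_i}$. Summing over $i$, we find one sign vector for which

$$\varphi(t_1)\ge\frac{T\epsilon}N\sum_i4^{k_i}.$$

Fix this vector and repeat the construction from $t_1$. Starting with $t_0=0$, we obtain a single run in which the inequality holds infinitely often. By (16), this gives the last two entries of the maximum. ∎

### E. Proof of Theorem 5

The first inequality holds because attack-free runs are admissible for every $b$. For the second, fix $\psi>\varphi^*(0)$ and an architecture with $\limsup\varphi\le\psi$ in all attack-free runs.

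**A law for one vehicle.** Consider a single vehicle with state $x$ and attack-free measurement $y=x+n$. Write $x=c+w$, where $c$ is the response to its inputs from zero initial state. The vehicle simulates the architecture on $N$ virtual vehicles with states $x_j=c_j+w$, where $c_j$ is the response to the virtual inputs $u_j$ from zero initial state. It supplies the absolute measurements $y-c+c_j$ and the relative measurements $c_k-c_j$. This is an admissible attack-free run.

The vehicle applies $u=\frac1N\sum_ju_j$ and outputs $\hat x=\frac1N\sum_j\hat x_j$. Then $x=\frac1N\sum_jx_j$, and the triangle inequality gives

$$\limsup_{t\to\infty}\big(\|\hat x(t)-x(t)\|+\|x(t)\|\big)\le\psi.\tag{17}$$

**The resilient architecture.** Every vehicle applies this law to its own absolute measurements and runs Algorithm 2 in the background. It switches permanently to Algorithms 2 and 3 as soon as one of the following occurs:

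- It enters the suspect set.
- Its absolute measurements so far cannot be explained by an attack-free trajectory of (1)–(2) with the applied inputs and the bounds of Assumption 2.

Let $\mathcal Z$ be as in Theorem 2, and write $r_i=r_i(\mathcal Z)$ and $\rho_i=r_i(\mathcal S^a)$. There are three cases.

First, a vehicle outside $\mathcal Z$ never switches, so $\limsup\varphi_i\le\psi$ by (17).

Second, a vehicle that switches lies in $\mathcal Z$, so $r_i\ge1$. By (13), (14) and Lemma 2 with $\mathcal U=\{i\}$,

$$\limsup\varphi_i\le168\mu r_i+22\gamma\epsilon+24T\epsilon\rho_i^2/L^2.\tag{18}$$

Third, let $i\in\mathcal Z$ never switch. Every finite record of its measurements has an attack-free explanation, whose state at time $t$ lies within $\mu$ of $y_{i,i}(t)$. Compactness and a diagonal argument give one trajectory $x_i'$ that explains the entire record. The law is deterministic, so (17) holds with $x_i'$ in place of $x$ and $\hat x_i$ in place of $\hat x$.

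It remains to bound $\zeta=x_i'-x_i$. Choose $k\notin\mathcal Z$ with $\ell(i,k)=r_i$. Neither $i$ nor $k$ is ever suspected, so $I_{i|i}(t)$ meets $I_{i|k}(t)$ for every $t$. The first interval contains $s_i'(t)$ and the second contains $s_i(t)$. Hence

$$|\zeta^s(t)|\le(4+2r_i)\mu\le6\mu r_i.$$

Also $\|\zeta(t+1)-A\zeta(t)\|\le2\epsilon$. Propagating over $n=\lceil1/T\rceil$ steps gives

$$Tn|\zeta^v(t)|\le12\mu r_i+2\epsilon n+T\epsilon n(n-1),$$

so $|\zeta^v(t)|\le12\mu r_i+3\epsilon/T$. Consequently,

$$\limsup\varphi_i\le\psi+2\sup_t\|\zeta(t)\|\le\psi+36\mu r_i+6\epsilon/T.$$

In the last two cases, $\limsup\varphi_i-\psi$ is at most the right side of (18). Average over the vehicles, use $|\mathcal Z|\le2b$ and (6), and let $\psi\downarrow\varphi^*(0)$. ∎

### F. Proof of Proposition 1

Put $s_i=i(2N+1-i)/(2Tg_s)$, so that $Tg_s\mathcal L_gs$ is the all-ones vector. Stack the vectors $(s_i,0)^{\mathsf T}$ into $x$, and stack $N$ copies of $(0,1)^{\mathsf T}$ into $\omega$. Then $x=Px+\omega$. Expanding $x^{\mathsf T}Mx$ and using $P^{\mathsf T}MP-M=-I$ gives

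$$\|x\|^2=2\omega^{\mathsf T}MPx+\omega^{\mathsf T}M\omega\le\tfrac12\|x\|^2+\kappa\|\omega\|^2.$$

Therefore

$$\xi\ge\sqrt{2\kappa}\ge\frac{\|x\|}{\sqrt N}\ge\frac1N\sum_is_i=\frac{(N+1)(2N+1)}{6Tg_s}\ge\frac{N^2}{3Tg_s}.$$

Since $\|A\|\ge1$ and $\alpha\ge\mu$, we have $\eta\ge\sqrt N(4Tg_s\mu+\epsilon)$. The gain conditions and $\lambda_{\max}(\mathcal L_g)\ge2$ imply $T^2g_s<2$. Combining these inequalities yields $\eta\xi\ge N^{5/2}(4\mu/3+T\epsilon/6)$. ∎
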